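# Dominating Low-Rank Distributions by Finite Mixtures of Product Distributions: Confounders up to Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $m$ product distributions has rank at most $m$ across every grouping of its variables into two sets, and this rank is used to infer the number of values of a hidden confounder. We ask what low rank implies when no mixture model is assumed. We prove that a density with rank at most $m$ across all groupings is bounded pointwise by $C(m)$ times a mixture of $m$ product densities, where $C(m)$ depends neither on the number of variables nor on their domains. The distribution is therefore generated exactly by a confounder with at most $m$ values, followed by a selection step that keeps a fraction $1/C(m)$ of the samples. The number of components is optimal, and the selection step cannot be removed.

## 1 Introduction

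Rank deficiency is a standard sign of a discrete hidden variable. Let $X_1,\ldots,X_d$ be random variables with domains $\mathcal X_1,\ldots,\mathcal X_d$. If they are jointly independent given a variable $Z$ with values $z^{(1)},\ldots,z^{(m)}$, their density has the form

$$q(x)=\sum_{i=1}^m P(z^{(i)})\prod_{j=1}^d q_j(x_j\mid z^{(i)}).\tag{1}$$

Sgouritsa et al. (2013) showed that the kernel embedding of (1) has tensor rank $m$ when the conditionals have full rank. To estimate $m$, they group the variables into two sets in all possible ways, compute a matrix rank for each grouping, and report the majority value. They take a low value as evidence for a finite confounder.

Low rank does not imply (1). The uniform distribution on binary strings of even parity has rank 2 across every grouping, but it needs $2^{d-1}$ mixture components. It does have another simple explanation: draw independent bits and discard half of the samples.

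We ask whether this is all that can happen. *Is every distribution of rank $m$ produced by an $m$-valued confounder and a bounded amount of selection bias?* Equivalently, does its density $p$ satisfy $p\le Cq$ for some $q$ of the form (1), with $C$ independent of $d$?

We show that it does. Section 2 reviews earlier work and states the theorem. Section 3 expresses a low-rank density as a product in a commutative algebra, and Section 4 bounds such products. Section 5 gives the causal interpretation, and Section 6 gives examples that show what cannot be improved.

## 2 Rank Across Groupings

### 2.1 Existing Results

Ranks are widely used to identify latent variable models and to count their states (e.g., Allman et al., 2009; Kasahara & Shimotsu, 2014; Kwon & Mbakop, 2021; Lee & Gu, 2025). These results assume that a latent model holds. In the converse direction, Allman et al. (2015) characterized mixtures of two products by rank conditions together with supermodularity inequalities.

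Without a latent model, entropy methods decompose a distribution into pieces that are approximately independent (Brandão & Harrow, 2013; Austin, 2018; Eldan, 2018). Their errors are averages, measured on typical marginals, in transport distance or through covariances. They do not bound the density at every point.

The closest pointwise statements are the de Finetti reductions (Christandl et al., 2009; Bardet et al., 2018). These dominate an exchangeable distribution on a finite alphabet by a mixture of i.i.d. distributions, at the cost of a factor polynomial in $d$. The result below replaces symmetry by low rank, allows arbitrary domains, and removes $d$ from both the factor and the number of components. We know of no earlier bound of this kind.

### 2.2 Domination by a Finite Mixture

Each $\mathcal X_j$ carries a $\sigma$-finite measure $dx_j$, and pointwise statements hold almost everywhere. A *product function* is a function $\prod_jf_j(x_j)$ with nonnegative integrable factors. We write $[d]=\{1,\ldots,d\}$.

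**Definition 1 (rank of a grouping)** *For a real integrable function $p$ and $S\subseteq[d]$, let $r(S)$ be the rank of the bilinear form*
$$(f,g)\mapsto\int f(x_S)\,g(x_{S^c})\,p(x)\,dx$$
*on bounded measurable functions.*

A Gaussian reproducing kernel Hilbert space is dense in $L^2$ of every probability measure. For a density $p$, the number $r(S)$ is therefore the rank of the grouped embedding used by Sgouritsa et al. (2013). It is at most the tensor rank of the embedding.

**Theorem 1 (domination)** *There is an absolute constant $c$ such that the following holds with $C(m)=\exp(m^c)$. If $r(S)\le m$ for all $S\subseteq[d]$, then there is a mixture $q$ of at most $m$ product probability densities with*
$$|p(x)|\le C(m)\,\|p\|_1\,q(x).$$

The proof occupies Sections 3 and 4. We repeatedly use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Together with the Hahn–Banach theorem, it gives the following for real or complex scalars.

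**Lemma 1 (Auerbach basis in $L^1$)** *Every finite-dimensional subspace of $L^1$ has a basis $(v_i)$ with $\|v_i\|_1=1$, for which there are functions $|f_i|\le1$ with $\int f_iv_k=\delta_{ik}$.*

Applied to each variable separately, this lemma gives domination with a factor $m^d$. We will apply it in that way to only a bounded number of variables.

## 3 Representing the Density in a Commutative Algebra

Assume the hypothesis of Theorem 1 and $p\ne0$. Let $V_j\subset L^1(\mathcal X_j)$ be the space obtained by integrating $p$ against bounded functions of the other variables. Its dimension is at most $m$. A bounded projection onto $V_j$, applied in the $j$th variable, fixes $p$. Hence $p\in V_1\otimes\cdots\otimes V_d$, and we may view $p$ as a multilinear form $T$ on the dual spaces $W_j=V_j^*$.

This section adapts known algebraic ideas. Lemma 2 is a version of a contraction lemma of Draisma & Kuttler (2014). Commuting matrices arise from a rank that cannot increase, as in the flat extension method (Curto & Fialkow, 1996). Products of commuting matrices are also studied as commutative branching programs (e.g., Ramya & Tengse, 2022).

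**Lemma 2 (few variables carry the rank)** *Suppose the values of a multilinear map $\Phi$ span a space of dimension $r\ge1$. Then all but at most $r-1$ of its arguments can be fixed without reducing this span.*

**Proof.** For a set $A$ of arguments and values $\varepsilon$ of the others, let $U(A,\varepsilon)$ be the span obtained by varying the arguments in $A$. Put $k(A)=\max_\varepsilon\dim U(A,\varepsilon)$. Choose a maximal $A$ with $k(A)\ge|A|+1$; the empty set satisfies this inequality. Then $k(A\cup\{j\})=k(A)$ for every $j$.

The set of $\varepsilon$ attaining $k(A)$ is open, so it contains a product of nonempty open sets. Within this product, changing one $\varepsilon_j$ cannot change $U(A,\varepsilon)$, since otherwise $k(A\cup\{j\})>k(A)$. Thus $U(A,\varepsilon)$ is constant there. By multilinearity it contains all values of $\Phi$, so $k(A)=r$. □

**Theorem 2 (algebraic representation)** *There are a set $H\subseteq[d]$ with $|H|\le m^2$, a commutative real algebra $\mathcal A_0$ with unit and dimension at most $m$, and linear maps $M_j:W_j\to\mathcal A_0$ for $j\notin H$ and $\Lambda:\mathcal A_0\to\bigotimes_{j\in H}V_j$, such that*
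$$T(\,\cdot\,,(\xi_j)_{j\notin H})=\Lambda\Big(\prod_{j\notin H}M_j(\xi_j)\Big).\tag{2}$$
*The image of every $M_j$ contains $1$.*

**Proof.** Take a grouping of maximal rank $r\le m$. Apply Lemma 2 first to one side and then to the other. This gives disjoint sets $A,B$ of size at most $m-1$ and vectors $\varepsilon_j$, $j\in J:=(A\cup B)^c$, such that $T(\cdot_A,\cdot_B,\varepsilon_J)$ has rank $r$. Choose $\alpha_1,\ldots,\alpha_r\in\bigotimes_AW_j$ and $\beta_1,\ldots,\beta_r\in\bigotimes_BW_j$ with $T(\alpha_k,\beta_l,\varepsilon_J)=\delta_{kl}$.

For a partition $J=I\sqcup I'$, the grouping $A\cup I\mid B\cup I'$ has rank at most $r$ and contains this $r\times r$ identity submatrix. Its Schur complement vanishes:
$$T(\alpha,\beta,\xi_I,\xi_{I'})=\sum_{k=1}^rT(\alpha,\beta_k,\xi_I,\varepsilon_{I'})\,T(\alpha_k,\beta,\varepsilon_I,\xi_{I'}).\tag{3}$$
Define $M(\xi_J)_{kl}=T(\alpha_k,\beta_l,\xi_J)$ and $M_j(\xi_j)=M(\xi_j,\varepsilon_{J\setminus\{j\}})$. By (3), $M(\xi_J)=\prod_{j\in J}M_j(\xi_j)$ in any order, and $M_j(\varepsilon_j)$ is the identity matrix. In particular, matrices belonging to different variables commute. Using (3) with $I=\emptyset$ and then with $I'=\emptyset$ gives
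$$T(\alpha,\beta,\xi_J)=\sum_{k,l}T(\alpha,\beta_k,\varepsilon_J)\,M(\xi_J)_{kl}\,T(\alpha_l,\beta,\varepsilon_J).$$
This has the form (2) with $H=A\cup B$.

It remains to obtain a small commutative algebra. For $I\subseteq J$, let $\mathcal M_I$ be the span of all products $\prod_{j\in I}M_j(\xi_j)$. These spaces increase with $I$, and $\dim\mathcal M_J\le r(J)\le m$. Starting from $I=\emptyset$, add variables as long as one of them increases $\dim\mathcal M_I$. At the end, $\mathcal M_I$ is invariant under the matrices of all remaining variables. Hence $\mathcal M_I=\mathcal M_J$ and $|I|<\dim\mathcal M_J$.

If also $\mathcal M_{J\setminus I}=\mathcal M_J$, then any two elements of $\mathcal M_J$ commute, and their product lies in $\mathcal M_I\mathcal M_{J\setminus I}\subseteq\mathcal M_J$. We then take $\mathcal A_0=\mathcal M_J$.

Otherwise, move $I$ from $J$ to $H$, absorb its factors into $\Lambda$, and repeat. Each repetition lowers $\dim\mathcal M_J$, so finally $|H|\le2(m-1)+m(m-1)/2\le m^2$. □

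## 4 Dominating Products in a Commutative Algebra

Representation (2) gives no bounds by itself, because it may involve arbitrarily large cancellations. We therefore measure a product against the set of its own integrals.

Let $\mathcal A$ be a commutative complex algebra with unit and dimension $n$. Let $a_j:\mathcal X_j\to\mathcal A$ be integrable for $j\in[d]$. For $I\subseteq[d]$, put
$$a_I(x)=\prod_{j\in I}a_j(x_j),\qquad\mathcal Z_I=\Big\{\int f(x_I)\,a_I(x)\,dx_I:\ f\text{ complex},\ |f|\le1\Big\}.$$
These sets are compact and absolutely convex. We omit the subscript when $I=[d]$.

We speak of the *real case* if $\mathcal A$ is the complexification of a real algebra containing the values of all $a_j$. Set $n^*=n$ in the real case and $n^*=2n$ otherwise. The second case is needed only for the induction.

**Theorem 3 (domination in an algebra)** *Suppose the span of each $\mathcal Z_j$ contains $1$. Then there is a sum $F$ of at most $n^*$ product functions such that*
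$$a(x)\in F(x)\,\mathcal Z\qquad\text{and}\qquad\int F\le\exp(n^{O(1)}).$$

For $n=1$, take $F=\prod_j|a_j|/\|a_j\|_1$. From now on $n\ge2$, and $\Gamma$ denotes a quantity bounded by $\exp(n^{O(1)})$ that may change from line to line. All implied constants are absolute.

The proof has two cases. If the factors separate the characters of $\mathcal A$ only weakly, their product behaves like the exponential of a sum of traceless elements. In the real case this sum lies in a space of dimension $n-1$, where a norm is bounded by the maximum of $n$ linear functionals. Each functional gives one product function. If the factors separate the characters strongly, we split the algebra and use induction.

### 4.1 Preliminaries and Normalization

Write $\operatorname{aco}$ for the closed absolutely convex hull. Lemma 1, applied to the span of the coordinates of $a_I$, gives $a_I=\sum_iv_iz_i$ with at most $n$ terms, $\|v_i\|_1=1$ and $z_i\in\mathcal Z_I$. It follows that
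$$a_j(x_j)\in\nu_j(x_j)\mathcal Z_j\quad\text{for some }\nu_j\ge0\text{ with }\int\nu_j\le n.\tag{4}$$
For disjoint $I,I'$, using product test functions and expanding $a_{I'}$ in this way gives
$$\mathcal Z_I\mathcal Z_{I'}\subseteq\mathcal Z_{I\cup I'}\subseteq n\operatorname{aco}(\mathcal Z_I\mathcal Z_{I'}).\tag{5}$$

Commuting operators can be triangularized simultaneously. Hence there are ideals $\mathcal A=\mathcal I_0\supset\cdots\supset\mathcal I_n=0$ and characters $\chi_1,\ldots,\chi_n$, not necessarily distinct, with $(z-\chi_i(z))\mathcal I_{i-1}\subseteq\mathcal I_i$ for all $z$. Consequently,
$$\prod_{i=1}^n\big(z_i-\chi_i(z_i)\big)=0\qquad\text{for all }z_1,\ldots,z_n\in\mathcal A.\tag{6}$$
The determinant, normalized trace and spectral radius are
$$\det z=\prod_i\chi_i(z),\qquad\tau(z)=\frac1n\sum_i\chi_i(z),\qquad\operatorname{sr}(z)=\max_i|\chi_i(z)|.$$

**Lemma 3 (short products)** *If $\operatorname{sr}(z_i)\le R$ for all $i$, then $z_1\cdots z_k$ is a linear combination of its subproducts with fewer than $n$ factors. The absolute values of the coefficients sum to at most $\max\{1,(1+R)^n-1\}^k$.*

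**Proof.** Expanding (6) expresses a product of $n$ factors through its proper subproducts, with absolute coefficient sum at most $(1+R)^n-1$. Repeat this for at most $k$ rounds. □

Multiplying $a_j$ by a fixed invertible element, or by a scalar function of modulus one, does not affect the conclusion of Theorem 3. We use this freedom to maximize a determinant, in the spirit of Lewis (1978).

**Lemma 4 (normalization)** *Preserving the real case, we may assume the following for every $j$.*

1. *The function $t_j:=\tau(a_j)$ is a probability density.*
2. *There is a function $0\le h_j\le1$, equal to $1$ where $t_j>0$, with $\int h_ja_j=1$.*
3. *Every $z\in\mathcal Z_j$ has $\operatorname{sr}(z)\le8n^3$.*

**Proof.** In the real case, let $\mathcal Z_j^\circ$ be the part of $\mathcal Z_j$ obtained from real $f$. Otherwise let $\mathcal Z_j^\circ=\mathcal Z_j$. This set contains a positive multiple of $1$, so a maximizer of $|\det|$ on it is invertible. Divide $a_j$ by this maximizer, so that $1$ becomes a maximizer. For $z\in\mathcal Z_j^\circ$ and real $s$, the element $(1+sz)/(1+|s|)$ lies in $\mathcal Z_j^\circ$. Thus
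$$|\det(1+sz)|\le(1+|s|)^n.\tag{7}$$

Letting $s\downarrow0$ gives $\operatorname{Re}\tau(z)\le1$, and hence $\int|\tau(a_j)|\le1$. Write $1=\int h_ja_j$ with $|h_j|\le1$ and $h_j$ real in the real case. Absorb the phase of $h_j$ into $a_j$. Then $1=\int h_j\tau(a_j)\le\int|\tau(a_j)|\le1$. Equality proves 1 and 2.

For $z\in\mathcal Z_j^\circ$, the polynomial $\Delta(s)=\det(1+sz/n)$ has $\Delta(0)=1$, and $|\Delta|\le e$ on $[-1,1]$ by (7). The Markov inequality $\|\Delta'\|_\infty\le n^2\|\Delta\|_\infty$ on this interval, iterated, gives $|\Delta^{(k)}(0)|\le en^{2k}$. For complex $|s|\le1/(4n^2)$ we obtain $|\Delta(s)-1|\le e(e^{1/4}-1)<1$. So $\Delta$ has no zero in this disc, and $\operatorname{sr}(z)\le4n^3$. In the real case, splitting an element of $\mathcal Z_j$ into real and imaginary parts completes the proof of 3. □

In particular $1\in\mathcal Z_j$, so the sets $\mathcal Z_I$ increase with $I$.

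### 4.2 Narrow Sets of Variables

A family $g=(g_j)_{j\in J}$ of real functions is *admissible* if
$$|g_j|\le1,\qquad\int g_jt_j=0,\qquad\sum_{j\in J}\int g_j^2t_j\le1.$$
Put $w_j(g)=\int g_ja_j\in\mathcal Z_j$ and
$$\mathcal K_J=\Big\{\sum_{j\in J}w_j(g):g\text{ admissible}\Big\}\subseteq\ker\tau.$$

**Definition 2 (narrow set)** *The spread of $J$ is $\sup_{w\in\mathcal K_J}\operatorname{sr}(w)$. We call $J$ narrow if its spread is at most $9n^3$.*

Fix a narrow set $J$. Let $\rho=1/(18n^4)$ and
$$\mathcal B=\operatorname{aco}\big\{\rho^kw^{(1)}\cdots w^{(k)}:\ 0\le k<n,\ w^{(s)}\in\mathcal K_J\big\}.$$
Elements of $\rho\mathcal K_J$ have spectral radius at most $1/(2n)$. Since $(1+\frac1{2n})^n-1<1$, Lemma 3 gives $\mathcal B\mathcal B\subseteq\mathcal B$. Thus $\mathcal B$ is the unit ball of a submultiplicative norm $\|\cdot\|$ on the subalgebra $\mathcal A'$ that it spans. We have $\|1\|=1$ and $\|w\|\le1/\rho$ on $\mathcal K_J$.

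For $j\in J$, the function $a_j$ takes values in $\mathcal A'$. Indeed, every bounded real $f$ is a multiple of $h_j$ plus a bounded function of $t_j$-mean zero, so $\int fa_j\in\mathcal A'$.

View $\mathcal A'$ as a real normed space, and let $\varphi_l$ be its Auerbach coordinate functionals. There are at most $2n$ of them, and $\|z\|\le\sum_l|\varphi_l(z)|$. Changing the signs of individual $g_j$ preserves admissibility, so $\sum_j|\varphi_l(w_j(g))|\le1/\rho$. Therefore
$$\sum_{j\in J}\|w_j(g)\|\le L:=2n/\rho\qquad\text{for every admissible }g.\tag{8}$$

**Lemma 5 (upper bound)** *There is a sum $F_J$ of at most $n^*$ product functions of $x_J$ with $\|a_J(x)\|\le F_J(x)$ and $\int F_J\le\Gamma$.*

**Proof.** Put $b_j=a_j-t_j1$ and $\psi(t,s)=\min\{s^2/t,s\}$, with $\psi(0,s)=s$. Let $\psi_j=\psi(t_j,\|b_j\|)$. We first show that
$$\sum_{j\in J}\int\psi_j\le64n^3/\rho^2.\tag{9}$$

Fix $\varphi=\varphi_l$. Let $\gamma_j$ be $\varphi(b_j)/t_j$ truncated to $[-1,1]$, with $\gamma_j=\operatorname{sign}\varphi(b_j)$ where $t_j=0$. Then
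$$\omega:=\sum_j\int\psi(t_j,|\varphi(b_j)|)=\sum_j\int\gamma_j\varphi(b_j)\ge\sum_j\int\gamma_j^2t_j.$$
The family
$$g_j=\frac{\gamma_j-h_j\int\gamma_jt_j}{2\sqrt{1+\omega}}$$
is admissible, and $w_j(g)=\int\gamma_jb_j/(2\sqrt{1+\omega})$. Applying $\varphi$ to $\sum_jw_j(g)$ gives $\omega\le2\sqrt{1+\omega}/\rho$, so $\omega\le8/\rho^2$. Since $\psi_j\le(2n)^2\sum_l\psi(t_j,|\varphi_l(b_j)|)$, we obtain (9).

Let $\delta=1/(8n^2)$. Call $x_j$ *light* if $t_j>0$ and $\|b_j\|\le\delta t_j$ there, and *heavy* otherwise. Set $y_j=b_j/t_j$ at light points and $y_j=0$ at heavy points.

At a light point, $a_j=t_j(1+y_j)$, and the power series gives $\|(1+y_j)e^{-y_j}\|\le1+\|y_j\|^2$. At a heavy point, $\|b_j\|\le\psi_j/\delta$. In both cases $\|a_je^{-y_j}\|\le t_j+\psi_j/\delta$. By commutativity,
$$\|a_J(x)\|\le\exp\Big\|\sum_{j\in J}y_j(x_j)\Big\|\ \prod_{j\in J}(t_j+\psi_j/\delta)(x_j).\tag{10}$$

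The values of the $y_j$ are traceless, and they are real in the real case. Their real span therefore has dimension $k\le n^*-1$. Let $\theta_1,\ldots,\theta_k$ be Auerbach coordinates on this span, and put $\theta_0=-\sum_{i\ge1}\theta_i$. The $k+1$ numbers $\theta_i(y)$ sum to zero, so
$$\|y\|\le\sum_{i=0}^k|\theta_i(y)|\le\max_{0\le i\le k}\lambda_i(y),\qquad\text{where }\lambda_i=2k\theta_i\text{ and }\|\lambda_i\|\le1/\delta.$$
By (10), we may take
$$F_J=\sum_{i=0}^k\ \prod_{j\in J}(t_j+\psi_j/\delta)\,e^{\lambda_i(y_j)}.$$

It remains to integrate. Since $\int h_jb_j=0$, we have $\int t_jy_j=-\int_{\rm heavy}h_jb_j$, which has norm at most $\delta^{-1}\int\psi_j$. Also $|\lambda_i(y_j)|\le1$ and $t_j\lambda_i(y_j)^2\le\delta^{-2}\psi_j$. Using $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$\int(t_j+\psi_j/\delta)e^{\lambda_i(y_j)}\le1+(2\delta^{-2}+e\delta^{-1})\int\psi_j.$$
Multiply over $j$ and use (9). □

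We next compare $\mathcal B$ with $\mathcal Z$. A generator of $\mathcal B$ may use the same variable in several factors, while (5) allows each variable to be used only once. We set aside a bounded reserve of variables to replace the repeated ones.

Choose disjoint sets $E_1,\ldots,E_{2n}$ successively. At step $s$, consider the union of the sets $\mathcal Z_j$ of all variables not yet chosen. From this union select a basis of its span with maximal absolute determinant (a barycentric spanner, in the terminology of Awerbuch & Kleinberg, 2008). Let $E_s$ contain one variable supplying each basis element. If no variables remain, let $E_s=\emptyset$.

Put $E=\bigcup_sE_s$. This set does not depend on $J$ and has at most $2n^2$ elements. By Cramer's rule,
$$\mathcal Z_j\subseteq n\,\mathcal Z_{E_s}\qquad\text{for all }j\notin E\text{ and all }s.\tag{11}$$

**Lemma 6 (narrow sets with a reserve)** *Let $J$ be narrow and disjoint from $E$. Then:*

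1. *$a_{E\cup J}(x)\in F(x)\mathcal Z_{E\cup J}$, where $F$ is a sum of at most $n^*$ product functions and $\int F\le\Gamma$.*
2. *$\mathcal B\,\mathcal Z_{E\cup J}\subseteq\Gamma\mathcal Z_{E\cup J}$.*

**Proof.** Let $\mathcal Y$ consist of the products $\prod_{j\in I}z_j$ with $I\subseteq E$, $|I|<n$ and $z_j\in\mathcal Z_j$. Put $\mathcal D=\operatorname{aco}(\mathcal Y\mathcal B)$, so that $\mathcal B\mathcal D\subseteq\mathcal D$. By (4) and Lemmas 3 and 4,
$$a_E(x)\in\Gamma\prod_{j\in E}\nu_j(x_j)\,\operatorname{aco}\mathcal Y.$$
With Lemma 5, this gives $a_{E\cup J}(x)\in F(x)\mathcal D$ for an $F$ of the required kind. Integrating gives $\mathcal Z_{E\cup J}\subseteq\Gamma\mathcal D$. Both claims will follow from the reverse inclusion
$$\mathcal D\subseteq\Gamma\mathcal Z_{E\cup J}.\tag{12}$$

*Step 1: approximating a sum.* Let $g$ be admissible, $G\subseteq J$, and $\eta=1/(33nL^2)$. The function $h_j(1-\eta^2g_j^2)+\mathrm i\eta g_j$ has modulus at most one. Its integral against $a_j$ is
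$$z_j=1+\mathrm i\eta\,w_j(g)-\eta^2\big(c_j+w_j(g')\big)\in\mathcal Z_j,$$
where $c_j=\int g_j^2t_j$ and $g'_j=h_j(g_j^2-c_j)$. The family $g'$ is admissible, because $|g_j'|\le1$, $\int g_j't_j=0$ and $\int(g_j')^2t_j\le c_j$.

By (8), $\sum_j\|z_j-1\|\le3\eta L\le1$. Hence
$$\Big\|\prod_{j\in G}z_j-1-\sum_{j\in G}(z_j-1)\Big\|\le9\eta^2L^2.$$
The element $v=(\prod_{j\in G}z_j-1)/(\mathrm i\eta)$ therefore satisfies
$$v\in\frac2\eta\,\mathcal Z_G,\qquad\Big\|v-\sum_{j\in G}w_j(g)\Big\|\le9\eta L^2+\eta(1+L)\le\frac1{3n}.\tag{13}$$

*Step 2: separating the factors.* Consider a generator $y\prod_{s=1}^k(\rho w^{(s)})$ of $\mathcal D$, where $y\in\mathcal Y$, $k<n$ and $w^{(s)}=\sum_jw_j(g^{(s)})$. For $k=0$ it lies in $\mathcal Z_{E\cup J}$, so assume $k\ge1$. The product $y$ uses fewer than $n$ reserve blocks. After relabeling the blocks, it uses none of $E_1,\ldots,E_k$.

Consider the polytope of nonnegative arrays $(\alpha_{js})$ with
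$$\sum_s\alpha_{js}=1\quad(j\in J),\qquad\sum_j\alpha_{js}w_j(g^{(s)})=w^{(s)}/k\quad(s\le k).$$
It contains the constant array $1/k$ and is defined by at most $|J|+2nk$ real equations. A vertex has at most that many nonzero entries. Every row has a nonzero entry, so at a vertex at most $2nk$ rows have more than one.

Fix a vertex and set $G_s=\{j:\alpha_{js}=1\}$. These sets are disjoint, and
$$\rho w^{(s)}=k\rho\sum_{j\in G_s}w_j(g^{(s)})+u_s,$$
where $u_s\in\mathcal A'$ collects the fractional rows. By (11), $u_s\in2n^2k^2\rho\,\mathcal Z_{E_s}\subseteq\mathcal Z_{E_s}$. Since $k\rho\le1$, Step 1 provides $v_s\in\mathcal A'$ with
$$v_s\in(1+2/\eta)\,\mathcal Z_{G_s\cup E_s},\qquad\|v_s-\rho w^{(s)}\|\le\frac1{3n}.$$

*Step 3: absorbing the error.* The elements $y,v_1,\ldots,v_k$ use disjoint sets of variables. By (5), $y\prod_sv_s\in\Gamma\mathcal Z_{E\cup J}$. Moreover, since $\|\rho w^{(s)}\|\le1$,
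$$\Big\|\prod_sv_s-\prod_s\rho w^{(s)}\Big\|\le\Big(1+\frac1{3n}\Big)^n-1<\frac12.$$
Every generator of $\mathcal D$, and hence $\mathcal D$ itself, thus lies in $\Gamma\mathcal Z_{E\cup J}+\frac12\mathcal D$. Iterating this inclusion proves (12), because $\mathcal D$ is bounded and $\mathcal Z_{E\cup J}$ is closed and convex. □

### 4.3 Splitting the Algebra

**Proof of Theorem 3.** We use induction on $n$. If $[d]\setminus E$ is narrow, the first part of Lemma 6 is the claim.

Otherwise, add variables from $[d]\setminus E$ to an initially empty set $J$ until its spread first exceeds $1$. By Lemma 4, each variable adds at most $8n^3$ to the spread, so $J$ is narrow. Choose $w\in\mathcal K_J$ with $\operatorname{sr}(w)\ge1$.

The numbers $\mu_i=\chi_i(w)$ have mean zero, so they form a set of diameter at least $1$. Join two of them if their distance is less than $1/n$. The resulting graph has at least two connected components. For each component $\sigma$, let
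$$\pi_\sigma=\frac1{2\pi\mathrm i}\oint(\zeta-w)^{-1}\,d\zeta,$$
where the contour bounds the union of the discs of radius $1/(3n)$ around the points of $\sigma$. These spectral projections are nonzero orthogonal idempotents with sum $1$. By (6) and telescoping,
$$(\zeta-w)^{-1}=\sum_{k=1}^n\frac{\prod_{i<k}(w-\mu_i)}{\prod_{i\le k}(\zeta-\mu_i)}.$$
On the contour, $|\zeta-\mu_i|\ge1/(3n)$ for all $i$. Also $\|w-\mu_i\|\le1/\rho+9n^3$. Hence $\pi_\sigma\in\Gamma\mathcal B$.

The second part of Lemma 6 gives $\pi_\sigma\mathcal Z_{E\cup J}\subseteq\Gamma\mathcal Z_{E\cup J}$. Applying (5) to $E\cup J$ and its complement extends this to
$$\pi_\sigma\mathcal Z\subseteq\Gamma\mathcal Z.\tag{14}$$

The algebra $\pi_\sigma\mathcal A$ has dimension $n_\sigma<n$, and $\sum_\sigma n_\sigma=n$. Its unit $\pi_\sigma$ lies in each $\pi_\sigma\mathcal Z_j$. The induction hypothesis, applied to the functions $\pi_\sigma a_j$, gives
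$$\pi_\sigma a(x)\in F_\sigma(x)\,\pi_\sigma\mathcal Z.$$
Summing and using (14) gives $a(x)\in\Gamma\sum_\sigma F_\sigma(x)\,\mathcal Z$, with at most $\sum_\sigma2n_\sigma=2n$ product functions.

In the real case $w$ is real, so conjugation permutes the components. If $\sigma=\bar\sigma$, the smaller problem is again real and needs only $n_\sigma$ product functions. If $\sigma\ne\bar\sigma$, conjugating the inclusion for $\sigma$ shows that we may take $F_{\bar\sigma}=F_\sigma$. The pair then needs only $2n_\sigma=n_\sigma+n_{\bar\sigma}$ product functions. The total is at most $n$.

There are fewer than $n$ levels of induction, and each multiplies the bound on $\int F$ by at most $n\Gamma$. The final bound is $\exp(n^{O(1)})$. □

**Proof of Theorem 1.** Take the representation of Theorem 2 and complexify it. Fix representatives of a basis of each $V_j$, so that evaluation at $x_j$ defines $\operatorname{ev}_{x_j}\in W_j$. For $j\notin H$, set $a_j(x_j)=M_j(\operatorname{ev}_{x_j})$. Every functional on $V_j$ is integration against a bounded function, so the span of $\mathcal Z_j$ contains $1$.

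The real case of Theorem 3, applied to the variables outside $H$, gives
$$p(\,\cdot\,,x_{H^c})=\Lambda(a(x_{H^c}))\in F(x_{H^c})\,\Lambda(\mathcal Z),$$
where $F$ is a sum of at most $m$ product functions.

Each $u\in\Lambda(\mathcal Z)$ has the form $\int f(x_{H^c})p\,dx_{H^c}$ with $|f|\le1$. Hence $\|u\|_1\le\|p\|_1$. Expand $u$ in the product of the bases $(v_{j,i})_i$ of the $V_j$ given by Lemma 1. Every coefficient has modulus at most $\|u\|_1$. Therefore
$$|p(x)|\le\|p\|_1\,F(x_{H^c})\prod_{j\in H}\sum_i|v_{j,i}(x_j)|.$$
The right side is a sum of at most $m$ product functions. Its integral is at most $\|p\|_1\,m^{m^2}\int F$. Normalizing it gives $q$. □

## 5 Causality: Confounders and Selection

Sgouritsa et al. (2013, Theorem 5) infer a finite confounder from finite rank by assuming a causal model with at most one hidden common cause and full rank conditionals. Theorem 1 describes what the rank guarantees without these assumptions. In this section $p$ is a probability density.

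**Corollary 1 (confounder up to selection)** *Suppose $r(S)\le m$ for all $S$. There is a causal model whose only arrows are $Z\to X_j$ and $X_j\to O$ for $j\in[d]$, where $Z$ has at most $m$ values and $O$ is binary, such that $P(O=1)=1/C(m)$ and the density of $X$ given $O=1$ is exactly $p$.*

**Proof.** Draw $(Z,X)$ from the mixture $q$ of Theorem 1. Set $O=1$ with probability $p(X)/(C(m)q(X))$. □

This is an existence statement. It does not say that the model is unique or that it is the true causal mechanism. It does imply that upper bounds on probabilities transfer from independent variables to $p$, however rare the event.

**Corollary 2 (concentration around $m$ values)** *Suppose $r(S)\le m$ for all $S$, and let $X$ have density $p$. There are product distributions $Q_1,\ldots,Q_m$ such that every measurable $f$ that changes by at most $1$ when one argument changes satisfies*
$$P\Big(\min_i|f(X)-\mathbb E_{Q_i}f|\ge t\Big)\le2C(m)\,e^{-2t^2/d}\qquad\text{for all }t>0.$$

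**Proof.** Let the $Q_i$ be the components of $q$. Under each of them, the event has probability at most $2e^{-2t^2/d}$ by the bounded differences inequality (McDiarmid, 1989). □

The majority vote over groupings is also sufficient, with more components. We use an inequality conjectured by Cadney et al. (2014) and proved by Song et al. (2023): for a tensor with four finite-dimensional factors $A,B,C,D$,
$$\operatorname{rank}(BC\mid AD)\le\operatorname{rank}(AB\mid CD)\cdot\operatorname{rank}(AC\mid BD).$$

**Corollary 3 (majority of groupings)** *If more than half of the groupings have rank at most $m$, then the conclusions of Theorem 1 and Corollaries 1 and 2 hold with $m^2$ in place of $m$.*

**Proof.** Two sets $S,S'$ divide the variables into four blocks. Apply the inequality to arbitrary finite-dimensional spaces of test functions on these blocks. This gives $r(S\triangle S')\le r(S)r(S')$.

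The family $\mathcal S=\{S:r(S)\le m\}$ contains $\emptyset$ and $[d]$, and so contains more than half of all subsets. For every $U\subseteq[d]$ it therefore meets $\{U\triangle S:S\in\mathcal S\}$. Thus $U=S\triangle S'$ with $S,S'\in\mathcal S$, and $r(U)\le m^2$. □

## 6 Examples

The examples are discrete. Adding independent uniform noise on $[0,1)$ to each variable gives continuous examples with the same ranks and lower bounds.

### 6.1 The Number of Components

Let $p$ be uniform on the $m\ge2$ constant strings in $[m]^d$. Every grouping has rank $m$. Suppose $p\le Cq$, where $q$ has $m-1$ components. Each constant string has probability at least $1/(mC)$ under some component, and one component must serve two strings. Under a product distribution, the probabilities of two distinct constant strings have product at most $4^{-d}$. Hence $C\ge2^d/m$, and the number $m$ in Theorem 1 cannot be reduced.

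### 6.2 The Need for Selection

Let $p$ be uniform on $\{x\in\mathbb Z_m^d:\sum_jx_j=0\}$. Again every grouping has rank $m$. Suppose $p\le Cq$, where $q$ has $M$ components. Draw $X$ from $p$ and then a label $Z$ from $q(z\mid X)$. For every $j$, the chain rule gives
$$\log C\ge D(p\|q)\ge\sum_kH(X_k\mid Z)-H(X\mid Z)\ge H(X_j\mid Z).$$
The last step uses that the other variables determine $X_j$. Since $X_1,\ldots,X_{d-1}$ are independent, $\sum_{j<d}I(X_j;Z)\le\log M$. Choosing the best $j$ yields
$$C\ge m\,M^{-1/(d-1)}.$$
Any factor independent of $d$ is therefore at least $m$, even if $e^{o(d)}$ components are allowed.

### 6.3 Domination Compared with Approximation

A distribution can be close to a single product and still need almost $m$ components in Theorem 1. Let $b=m-2\ge1$. Divide $d=bk$ variables with values $\pm1$ into $b$ blocks of size $k\ge16b$. Let $s(x)\in\mathbb R^b$ list the block sums divided by $\sqrt k$, and put
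$$p(x)=2^{-d}\,|s(x)|^2/b.$$
Expanding the square shows that every grouping has rank at most $b+2=m$. The $\chi^2$-divergence of $p$ from the uniform distribution is at most $2/b$.

Suppose $p\le Cq$, where $q$ has $b$ components. Each component has the form
$$2^{-d}\prod_j(1+u_{ij}x_j)\le2^{-d}\exp\big(\langle u_i,x\rangle-|u_i|^2/6\big),\qquad|u_{ij}|\le1.$$
For $\theta\in\mathbb R^b$ with $|\theta|=\sqrt k$, draw independent signs with mean $\theta_l/\sqrt k$ in block $l$. Any $b$ closed half-spaces through the origin of $\mathbb R^b$ share a nonzero point. We can therefore choose $\theta$ so that $\mathbb E\langle u_i,x\rangle\le0$ for all $i$.

By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$|s(x)-\theta|\le2\sqrt b\qquad\text{and}\qquad\langle u_i,x\rangle\le2\sqrt b\,|u_i|\quad\text{for all }i.$$
At such a point, $p(x)\ge2^{-d}k/(4b)$ and $q(x)\le2^{-d}e^{6b}$. Thus $C\ge ke^{-6b}/(4b)$, which is unbounded in $d$. At least $m-1$ components are needed here, although one product already gives a good approximation when $m$ is large.

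## 7 Conclusion

We showed that rank at most $m$ across all groupings forces a distribution to be a mixture of at most $m$ products seen through a selection step whose acceptance probability depends only on $m$. This gives a converse to rank-based inference of finite confounders that needs no symmetry, smoothness or causal assumption. The number of components is optimal. We have not determined the best factor $C(m)$, which lies between $m$ and $\exp(m^{O(1)})$. The result concerns exact population ranks and does not cover ranks estimated from finite data.
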